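\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}

\title{The Processes Approximated by Kantorovich-Type Stochastic Neural Network Operators, and a Critical Mean-Square Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \textbf{Kantorovich-type stochastic neural network operators (K-SNNOs)} of Saini and Singh use $n$ stochastic neurons to approximate a process $X_t=\int_0^1\zeta(t,s)\,dW_s$. Their coefficients sample $\zeta$ only near the diagonal, and the operators need not converge to $X$. We ask which processes can be approximated when the activation function may be chosen freely, and we answer this for all continuous kernels. A suitable activation exists if and only if $\zeta(t,s)$ is the average of the diagonal values between $s$ and $t$ with respect to a fixed symmetric probability law. Every symmetric law occurs. A mean-square error (MSE) of order $o(1/n)$, however, forces the average to be a \textbf{symmetric beta average} or one of its two limiting cases. For twice continuously differentiable diagonals this condition is also sufficient. The exponent is sharp: for every $\epsilon>0$, the rate $\mathcal O(n^{-1+\epsilon})$ is attained outside the beta family. Exactly solvable examples illustrate the results.
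\end{abstract}

\noindent\textbf{Keywords:} Stochastic neuron, K-SNNOs, Mean-square approximation, Inverse theorem, Beta distribution, Euler--Poisson--Darboux equation.\\
\textbf{MSC Classification:} 41A30, 41A27, 60H05, 60F05, 62E10.

\section{Introduction}

For a classical feed-forward network, the choice of sigmoidal function has no effect on what can be approximated: by Cybenko's theorem \cite{Cyb}, every continuous sigmoidal function gives a universal approximator. Neural network operators (NNOs) make this constructive by prescribing all weights and coefficients. They go back to Cardaliaguet and Euvrard \cite{CE}, and the Kantorovich version is due to Costarelli and Spigler \cite{CS}. Recent work treats their asymptotic expansions and iterates \cite{He,AR}. In the usual convergence theorems for NNOs, the activation affects the speed of convergence but not the limit.

For random signals, Belli \textit{et al.}~\cite{Bel} used neurons that are stochastic integrals. Saini and Singh constructed stochastic NNOs first with random coefficients \cite{SS0}, and then with stochastic neurons \cite{SS}. The latter operators, the K-SNNOs, are our subject. They act on a process with kernel $\zeta(t,s)$, and their coefficients are the averages of $\zeta$ over the $n$ diagonal cells of an $n\times n$ grid.

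Theorem 3.4 of \cite{SS} asserts mean-square convergence for every square-integrable kernel. Its proof identifies the sum over the diagonal cells with the bivariate operator of \cite{CS}, which sums over all $n^2$ cells. These operators differ, and the assertion fails for the K-SNNO as defined, even for the example treated in \cite{SS} (see Section~\ref{sec:ex}). Away from the diagonal, a K-SNNO is a ratio of two small quantities, governed by the tails of the activation. The activation therefore determines the limit itself. This raises the question: \emph{which processes can be approximated by K-SNNOs with some activation, and how fast?}

The closest earlier results come from probability. The weights of a K-SNNO are a lattice version of the law of $Y_1/r$ given $Y_1+Y_2=r$, for independent identically distributed $Y_1,Y_2$. Lehtomaa \cite{Leh} gave conditions on eventually log-convex or log-concave densities under which this law tends to $\frac12(\delta_0+\delta_1)$ or to $\delta_{1/2}$, and noted that gamma densities give symmetric beta laws. Exact identities are known to single out the gamma and beta families, as in the theorems of Lukacs \cite{Luk}, Laha and Lukacs \cite{LL}, and McCullagh, Pitman and Winkel \cite{MPW}. Mean-square convergence for one process gives much less information. It tests the conditional law on a limited set of functions, and it allows an exceptional set of values of $r$. The size of that set turns out to be decisive.

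In this paper we work with continuous kernels and prove the following.
\begin{enumerate}
\item A process can be approximated with some activation if and only if its kernel and its diagonal $g(x)=\zeta(x,x)$ satisfy
\[
\zeta(t,s)=\int_{[0,1]} g\bigl(s+x(t-s)\bigr)\,\mu(dx)
\]
for a probability measure $\mu$ symmetric about $\frac12$. Every such $\mu$ is produced by a $C^\infty$ activation (Theorem~\ref{thm:main}).
\item If the MSE is $o(1/n)$, then $\mu$ can be taken to be $\mathrm{Beta}(a,a)$ with $0\le a\le\infty$ (Theorem~\ref{thm:rigid}). No further hypothesis is placed on the tails of the activation. The converse holds for $g\in C^2$ (Theorem~\ref{thm:conv}).
\item The rate $o(1/n)$ cannot be replaced by $\mathcal O(n^{-1+\epsilon})$ for any $\epsilon>0$ (Theorem~\ref{thm:sharp}).
\end{enumerate}

\section{Preliminaries}

Let $\cT=[0,1]$ and let $W$ be a standard Wiener process. Throughout,
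\[
X_t=\int_\cT\zeta(t,s)\,dW_s,\qquad \zeta\in C(\cT^2),\qquad g(x)=\zeta(x,x).
\]
We write $\cW(\zeta,\delta)=\sup\{|\zeta(t,s)-\zeta(t',s')|:|t-t'|,|s-s'|\le\delta\}$ and $\Delta=\{(t,s):0<s<t<1\}$. Lebesgue measure is denoted by $|\cdot|$. Constants $C,c>0$ may change from line to line and never depend on $n$.

\begin{definition}
A non-decreasing function $\sigma:\R\to(0,1)$ with limits $0$ at $-\infty$ and $1$ at $+\infty$ is an \emph{admissible activation} if
\begin{enumerate}
\item[(P1)] $\sigma-\frac12$ is odd;
\item[(P2)] $\sigma\in C^2(\R)$, and $\sigma$ is concave on $[0,\infty)$;
\item[(P3)] $\sigma(x)=\mathcal O(|x|^{-1-\gamma})$ as $x\to-\infty$, for some $\gamma>0$.
\end{enumerate}
Its density function is $\cL(x)=\frac12[\sigma(x+1)-\sigma(x-1)]$.
\end{definition}

These are the assumptions of \cite{SS}, except that we require $\sigma<1$ everywhere. This is needed for the operators to be defined: otherwise $\cL$ has compact support, and the denominator in \eqref{eq:p} vanishes when $n|t-s|$ is large.

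\begin{lemma}\label{lem:L}
For every admissible activation,
\begin{enumerate}
\item[(i)] $\cL$ is positive, even, and non-increasing on $[0,\infty)$;
\item[(ii)] $\sum_{j\in\Z}\cL(x-j)=1$ for all $x$, and $\int_\R\cL=1$;
\item[(iii)] $\tau(H):=\sup_x\sum_{|j-x|\ge H}\cL(x-j)\to0$ as $H\to\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $\sigma'$ is even and non-increasing on $[0,\infty)$, and it is positive because $\sigma<1$. This gives (i). The sum in (ii) telescopes, and integrating it over $[0,1]$ gives $\int\cL=1$. Finally, $\tau(H)\le2\int_{H-1}^\infty\cL$ for $H\ge1$.
\end{proof}

\begin{definition}[{\cite[Definition 3.3]{SS}}]
For $0\le j\le n-1$, put
\begin{equation}\label{eq:p}
c_{j,n}=n^2\int_{[\frac jn,\frac{j+1}n]^2}\zeta,\qquad
p_{j,n}(t,s)=\frac{\cL(nt-j)\cL(ns-j)}{\sum_{k=0}^{n-1}\cL(nt-k)\cL(ns-k)}.
\end{equation}
The stochastic neurons and the K-SNNO are
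\[
\phi_{j,n}(t)=\int_\cT p_{j,n}(t,s)\,dW_s,\qquad \cX_n(t)=\sum_{j=0}^{n-1}c_{j,n}\phi_{j,n}(t).
\]
\end{definition}

The process $\cX_n$ has kernel $\zeta_n=\sum_jc_{j,n}p_{j,n}$, which is symmetric in $(t,s)$ and bounded by $\|\zeta\|_\infty$. By the Wiener isometry, the integrated MSE is
\[
\cE_n:=\int_\cT E|\cX_n(t)-X_t|^2\,dt=\iint_{\cT^2}|\zeta_n-\zeta|^2 .
\]
By bounded convergence, mean-square convergence to $X_t$ at every $t$ implies $\cE_n\to0$.

\section{Approximation by Kantorovich-type stochastic NNOs}

We first introduce the averages that appear in the limit and the laws that produce them. Let $\cP$ be the set of probability measures on $[0,1]$, which is compact and metrizable in the weak topology. Write $\check\nu$ for the image of $\nu$ under $x\mapsto1-x$, and call $\nu$ \emph{symmetric} if $\check\nu=\nu$.

\begin{definition}
For $\nu\in\cP$, let
\[
B_\nu g(t,s)=\int g\bigl(s+x(t-s)\bigr)\,\nu(dx).
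\]
For $0<a<\infty$, let $\beta_a\in\cP$ have density proportional to $(x(1-x))^{a-1}$. Put $\beta_0=\frac12(\delta_0+\delta_1)$ and $\beta_\infty=\delta_{1/2}$. The kernels $B_{\beta_a}g$, $0\le a\le\infty$, are the \emph{beta averages} of $g$.

Let $\langle x\rangle$ be the point of $[0,1]$ nearest to $x$. For $u\in\R$ and $r\ge1$, the \emph{splitting law} $\nu_{u,r}\in\cP$ of $\sigma$ is given by
\[
D(u,r)=\sum_{y\in\Z-u}\cL(y)\cL(r-y),\qquad
\nu_{u,r}=\frac1{D(u,r)}\sum_{y\in\Z-u}\cL(y)\cL(r-y)\,\delta_{\langle y/r\rangle}.
\]
\end{definition}

The map $(\nu,t,s)\mapsto B_\nu g(t,s)$ is continuous on the compact space $\cP\times\cT^2$. The law $\nu_{u,r}$ is $1$-periodic in $u$, and $\check\nu_{u,r}=\nu_{-u-r,r}$.

\begin{lemma}\label{lem:basic}
Let $\sigma$ be admissible.
\begin{enumerate}
\item[(i)] If $B_\nu g=B_\mu g$ on $\Delta$ and $g$ is not a polynomial of degree less than $k$, then $\nu$ and $\mu$ have the same $k$th moment.
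\item[(ii)] There is $C_0$ such that $D(u,r)\le C_0D(u',r')$ for all $u,u'$ and all $1\le r'\le r-1$.
\item[(iii)] $\zeta_n(t,s)-B_{\nu_{ns,\,n(t-s)}}g(t,s)\to0$ uniformly on compact subsets of $\Delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Choose $\varphi\in C_c^\infty(0,1)$ with $\int g\varphi^{(k)}\ne0$. The function $G(y)=\int g(s)\varphi(s-y)\,ds$ is smooth, and $\int G(xd)\,(\nu-\mu)(dx)=0$ for all small $d\ge0$. Differentiate $k$ times at $d=0$ and use $G^{(k)}(0)\ne0$.

(ii) The term with $y\in[0,1)$ shows that
\begin{equation}\label{eq:Dlow}
D(u,r)\ge\cL(1)\cL(r)\qquad(u\in\R,\ r\ge1).
\end{equation}
By Lemma~\ref{lem:L}, the terms of $D(u,r)$ with $y<1$ add up to at most $\cL(r')$, and so do those with $y>r'$. For $1\le y\le r'$, let $y'$ be the point of $\Z-u'$ in $(y-1,y]$. Then $0\le y'\le y$ and $0\le r'-y'\le r-y$, so $\cL(y)\cL(r-y)\le\cL(y')\cL(r'-y')$. Hence we can take $C_0=1+2/\cL(1)$.

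(iii) Put $u=ns$, $r=n(t-s)$ and $y=j-u$. By \eqref{eq:Dlow}, the indices $j\notin[ns-H,nt+H]$ carry at most the fraction $2\tau(H)/\cL(1)$ of $D(u,r)$. For large $n$, the other indices lie in $\{0,\dots,n-1\}$ and satisfy
\[
\bigl|c_{j,n}-g\bigl(s+\langle y/r\rangle(t-s)\bigr)\bigr|\le\cW\bigl(\zeta,(H+1)/n\bigr).
\]
Let $n\to\infty$ and then $H\to\infty$.
\end{proof}

The next lemma turns an MSE bound into a bound for an exceptional set. Define the compact, convex and possibly empty set
\[
\cC=\{\nu\in\cP:B_\nu g=\zeta\text{ on }\Delta\}.
\]

\begin{lemma}\label{lem:exc}
Let $U\subset\cP$ be an open set containing $\cC$, and let
\[
\cN_U(R)=\{(u,r)\in[0,1)\times[R,2R]:\nu_{u,r}\notin U\}.
\]
Then $|\cN_U(R)|\le CR\sup_{n\ge R}\cE_n$ for all large $R$, with $C$ independent of $R$.
\end{lemma}
\begin{proof}
By continuity and compactness, $\cP\setminus U$ is covered by finitely many open sets $V$ of the following kind. There are $\eta>0$ and nondegenerate compact intervals $I$ and $[d_1,d_2]$ such that
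\[
(s+d,s)\in\Delta,\qquad |B_\nu g(s+d,s)-\zeta(s+d,s)|\ge2\eta
\qquad(\nu\in V,\ s\in I,\ d_1\le d\le d_2).
\]
It suffices to bound the measure of $A=\{(u,r)\in[0,1)\times[R,2R]:\nu_{u,r}\in V\}$. Lemma~\ref{lem:basic}(iii), the substitution $(u,r)=(ns,nd)$ and periodicity in $u$ give, for large $n$,
\[
\cE_n\ge\eta^2n^{-2}\lfloor n|I|\rfloor\,\bigl|A\cap\{nd_1\le r\le nd_2\}\bigr|.
\]
Each $r\in[R,2R]$ lies in $[nd_1,nd_2]$ for at least $cR$ integers $n\in[R,2R/d_1]$. Summing over these $n$, we obtain
\[
cR|A|\le C\sum_{R\le n\le2R/d_1}n\cE_n\le CR^2\sup_{n\ge R}\cE_n.\qedhere
\]
\end{proof}

For the direct results we build activations from sequences.

\begin{lemma}\label{lem:seq}
Let $(\ell_m)_{m\in\Z}$ be positive, even, non-increasing in $|m|$ and exponentially decaying. There is an admissible $\sigma\in C^\infty(\R)$ for which $\zeta_n(t,s)$ is always a convex combination of the numbers
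\[
z_n(i,k)=\frac{\sum_{j=0}^{n-1}c_{j,n}\ell_{j-i}\ell_{k-j}}{\sum_{j=0}^{n-1}\ell_{j-i}\ell_{k-j}},
\qquad i,k\in\Z,\quad |i-ns|\le2,\quad|k-nt|\le2 .
\]
\end{lemma}
\begin{proof}
We may assume $\sum\ell_m=1$. Let $\chi$ be an even $C^\infty$ probability density supported in $[-\frac12,\frac12]$, and put $\chi_1=\chi*\mathbf 1_{[-1/2,1/2]}$. Let $\sigma$ be the distribution function of the positive even density $\sum_m\ell_m\chi_1(x-m)$. For $x\ge0$,
\[
\sigma''(x)=\sum_{m\ge0}(\ell_{m+1}-\ell_m)\,\chi(x-m-\tfrac12)\le0,
\]
so $\sigma$ is admissible. The function $\psi=\frac12\mathbf 1_{[-1,1]}*\chi_1$ is non-negative and supported in $[-2,2]$, and $\cL(x-j)=\sum_i\psi(x-i)\ell_{i-j}$. Insert this formula in \eqref{eq:p} with $x=ns$ and $x=nt$.
\end{proof}

The following lemma removes the monotonicity requirement, which allows sequences with arithmetic structure.

\begin{lemma}\label{lem:transfer}
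Let $(w_x)_{x\ge1}$ be non-negative, of at most polynomial growth and of infinite support, and put $w_0=0$. Let $\sigma$ be the activation of Lemma~\ref{lem:seq} for $\ell_m=\sum_{x\ge|m|}2^{-x}w_x$. Let $\mu\in\cP$ be symmetric. If $Z_N:=\sum_{x+y=N}w_xw_y\ge1$, put
\[
\pi_N=\frac1{Z_N}\sum_{x+y=N}w_xw_y\,\delta_{x/N},\qquad
\varepsilon_N=\|B_{\pi_N}g-B_\mu g\|_\infty+\pi_N\bigl([0,N^{-1/2}]\bigr).
\]
Otherwise put $\varepsilon_N=1$. There is $C_1$ such that, with $H=\lceil C_1\log n\rceil$ and $n$ large,
\begin{equation}\label{eq:transfer}
\sup_{t\in\cT}\int_\cT|\zeta_n-B_\mu g|^2(t,s)\,ds\le
C\Bigl[\frac1n\sum_{d=1}^{n+4}\max_{0\le h\le H}\varepsilon_{d+h}^2+\cW\Bigl(\zeta,\frac Hn\Bigr)^2+\frac{H^2}n\Bigr].
\end{equation}
\end{lemma}
\begin{proof}
By polynomial growth, we can choose $C_1$ so that $\sum_{h>H}(h+1)2^{-h}Z_{d+h}\le1/n$ for $1\le d\le n+4$. Let $s<t$, let $i,k$ be as in Lemma~\ref{lem:seq}, and suppose that $d=k-i\ge(H+3)^2$. With $\varepsilon=\max_{0\le h\le H}\varepsilon_{d+h}$, we claim that
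\begin{equation}\label{eq:claim}
|z_n(i,k)-B_\mu g(t,s)|\le C\bigl[\varepsilon+\cW(\zeta,H/n)+1/n\bigr].
\end{equation}
We may assume $\varepsilon\le\frac14$. Give a triple of integers $(x,y,j)$, with $x,y\ge1$, the weight $2^{-h}w_xw_y$, where $h=x+y-d$. Then $z_n(i,k)$ is the weighted mean of $c_{j,n}$ over
\[
\mathcal A=\{(x,y,j):|j-i|\le x,\ |k-j|\le y,\ 0\le j\le n-1\}.
\]
These conditions imply $i+x-h\le j\le i+x$. We compare $\mathcal A$ with
\[
\mathcal A'=\{(x,y,j):0\le h\le H,\ i+x-h\le j\le i+x\},
\]
whose weight is $T=\sum_{h=0}^H(h+1)2^{-h}Z_{d+h}\ge1$. The weight of $\mathcal A\setminus\mathcal A'$ is at most $1/n$. A triple of $\mathcal A'$ with $x,y\ge H+3$ satisfies $i+3\le j\le k-3$ and belongs to $\mathcal A$. Since $H+3\le\sqrt{d+h}$ and $\pi_{d+h}$ is symmetric, $\mathcal A'\setminus\mathcal A$ has weight at most $2\varepsilon T$.

On $\mathcal A\cap\mathcal A'$ we have $|j-ns-\frac{x}{x+y}\,n(t-s)|\le2H+6$. There $c_{j,n}$ differs from $g(s+\frac x{x+y}(t-s))$ by at most $C\cW(\zeta,H/n)$. The weighted mean of the latter quantity over $\mathcal A'$ is a convex combination of the values $B_{\pi_{d+h}}g(t,s)$, $0\le h\le H$. This proves \eqref{eq:claim}.

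The case $s>t$ is symmetric. For fixed $t$, each $d$ arises from a set of $s$ of measure at most $16/n$. The set where $n|t-s|<(H+3)^2+4$ has measure $\mathcal O(H^2/n)$. Integrating in $s$ gives \eqref{eq:transfer}.
\end{proof}

We can now determine which processes the operators approximate.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(i)] If $\cE_n\to0$ for some admissible activation, then $\zeta=B_\mu g$ for some symmetric $\mu\in\cP$.
\item[(ii)] For every symmetric $\mu\in\cP$ there is an admissible $\sigma\in C^\infty(\R)$ such that, for every $\zeta\in C(\cT^2)$,
\[
\sup_{t\in\cT}E\Bigl|\cX_n(t)-\int_\cT B_\mu g(t,s)\,dW_s\Bigr|^2\longrightarrow0 .
\]
\end{enumerate}
Thus $X$ can be approximated by K-SNNOs if and only if $\zeta=B_\mu g$ for a symmetric $\mu$.
\end{theorem}

\begin{proof}
(i) Suppose that $\cC$ and its reflection $\check\cC$ are disjoint, which includes the case $\cC=\emptyset$. Then there is an open $U\supset\cC$ with $U\cap\check U=\emptyset$. Since $\check\nu_{u,r}=\nu_{-u-r,r}$, we get $|\cN_U(R)|\ge R/2$, contrary to Lemma~\ref{lem:exc}. So there is $\nu$ with $\nu,\check\nu\in\cC$, and $\mu=\frac12(\nu+\check\nu)\in\cC$ is symmetric. The kernel $\zeta$ is symmetric, being the $L^2$ limit of the $\zeta_n$. Hence $\zeta=B_\mu g$ on all of $\cT^2$.

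(ii) We construct a sequence $w$ for which $\pi_N$ is close to $\mu$ for most $N$. It is supported on pairs of arithmetic progressions. Each pair represents a whole block of integers in a prescribed proportion, while two progressions that are not paired represent only multiples of a large prime.

\emph{Tasks.} For $k\ge k_0$, with $k_0$ large, choose $\xi_{k,1},\dots,\xi_{k,k}\in[\frac1k,1-\frac1k]$ so that $\frac1k\sum_i\delta_{\xi_{k,i}}\to\mu$. For example, take quantiles of $\mu$ and move them into this interval. Split the integers of $[2^k,2^{k+1})$ into $k$ blocks of consecutive integers, each with at most $2^{k+1}/k$ elements. A \emph{task of level $k$} is a pair $\alpha=(J,i)$, where $J$ is one of these blocks and $1\le i\le k$. We write $k(\alpha)=k$.

\emph{Moduli.} Let \emph{generation} $m$ consist of the tasks with $2^{m-1}\le k(\alpha)<2^{m+2}$. Every task belongs to three generations, and generation $m$ has at most $2^{3m+6}$ tasks. Label them with distinct words in $\{0,1\}^{3m+7}$ that begin with $0$. By the prime number theorem, for $k_0$ large we can choose distinct primes
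\[
p_{m,l,0},\ p_{m,l,1}\in(4^m,4^{m+1}),\qquad1\le l\le3m+7,
\]
for every nonempty generation $m$. A word $(b_l)$ \emph{selects} the primes $p_{m,l,b_l}$. Let $q_\alpha$ be the product of the primes selected by the three words of $\alpha$, and let $q'_\alpha$ be the product of those selected by the three complementary words. These numbers are coprime. For $k_0$ large,
\[
Q_\alpha:=q_\alpha q'_\alpha=\exp\mathcal O\bigl(\log^2k(\alpha)\bigr)\le2^{k(\alpha)/4}.
\]

\emph{Progressions.} For a task $\alpha=(J,i)$ of level $k$, let $I_\alpha$ be the set of $Q_\alpha$ consecutive integers starting at $\lfloor\xi_{k,i}\min J\rfloor$. Put
\[
A_\alpha=I_\alpha\cap q_\alpha\Z,\qquad A'_\alpha=(J-I_\alpha)\cap q'_\alpha\Z .
\]
Both sets lie in $[2^k/(2k),2^{k+1}]$. We call them \emph{partners}. They have the following properties.
\begin{enumerate}
\item[(a)] By the Chinese remainder theorem, every $N\in J$ has exactly one representation $N=x+y$ with $x\in A_\alpha$ and $y\in A'_\alpha$. Every element of $A_\alpha+A'_\alpha$ is within distance $Q_\alpha$ of $J$.
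\item[(b)] Any two progressions of generation $m$, equal or not, that are not partners consist of multiples of a common prime $p_{m,l,b}$. Indeed, two words that are not complementary agree in some position.
\end{enumerate}
Define
\[
w=\sum_\alpha4^{k(\alpha)}\bigl(\mathbf 1_{A_\alpha}+\mathbf 1_{A'_\alpha}\bigr).
\]
A progression of level $k'$ meets $[1,2^{k+1}]$ only if $2^{k'}\le4k'2^k$. For large $k$ this implies $k'\le2k$ and $4^{k'}\le64k^24^k$. There are $2k'^2$ progressions of level $k'$, so
\begin{equation}\label{eq:wbound}
w_x\le Ck^44^k\qquad(x\le2^{k+1}).
\end{equation}
In particular, $w$ has polynomial growth.

\emph{Representations.} Let $N\in[2^k,2^{k+1})$ lie in the block $J$, and let $2^m\le k<2^{m+1}$. Call $N$ \emph{regular} if no prime $p_{m,l,b}$ divides it and its distance from both ends of $J$ exceeds $2^{k/2}$. The number of irregular $N$ in $[2^k,2^{k+1})$ is at most
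\begin{equation}\label{eq:irr}
(6m+14)(2^k4^{-m}+1)+2k(2^{k/2}+1)=\mathcal O(2^kk^{-2}\log k).
\end{equation}

Let $N$ be regular, and expand $\sum_{x+y=N}w_xw_y\delta_{x/N}$ over ordered pairs of progressions. Levels above $2k$ do not occur. Levels below $k/2$ contribute at most $Ck^28^{k/2}$ to $\sum_xw_x$. By \eqref{eq:wbound}, the pairs involving such a level have total mass $\mathcal O(k^62^{7k/2})=o(16^k)$.

All remaining progressions belong to generation $m$. By (b), only partners can represent $N$. By (a), their block must be $J$, because $Q_\alpha\le2^{k/2}$ at these levels. Therefore
\[
\sum_{x+y=N}w_xw_y\,\delta_{x/N}=16^k\sum_{i=1}^k\bigl(\delta_{x_i/N}+\delta_{1-x_i/N}\bigr)+\bigl(\text{a positive measure of mass }o(16^k)\bigr),
\]
where $|x_i/N-\xi_{k,i}|\le3/k$ and $\min(x_i,N-x_i)\ge N/(4k)>\sqrt N$. Since $\mu$ is symmetric, $\pi_N\to\mu$ and $\varepsilon_N\to0$ along the regular integers.

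By \eqref{eq:irr}, the number of $d\le n+4$ for which $[d,d+H]$ contains an irregular integer is $\mathcal O(n\log\log n/\log n)$. The $\varepsilon_N$ are bounded, so the right side of \eqref{eq:transfer} tends to zero. The sequence $w$ depends only on $\mu$, and (ii) follows from the Wiener isometry.
\end{proof}

We turn to quantitative estimates. The construction above relies on an exceptional set of integers. A fast rate leaves no room for such a set, and only a one-parameter family of averages survives.

In the next proof, Step 4 is an asymptotic form of the differential-equation argument of \cite{Luk,LL}. The passage from an asymptotically quadratic variance function to a gamma limit is known \cite{JMT}, and we include it for completeness. Step 3 uses truncated exponential moments, a device familiar from the study of convolution tails \cite{FK}.

\begin{theorem}\label{thm:rigid}
Let $\zeta\in C(\cT^2)$. If $\cE_n=o(1/n)$ for some admissible activation, then $\zeta=B_{\beta_a}g$ for some $a\in[0,\infty]$.
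\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, $\zeta=B_\mu g$ with $\mu$ symmetric. If $g$ is affine, all symmetric laws give the same kernel and we are done. Otherwise, by Lemma~\ref{lem:basic}(i), the functional $\kappa(\nu)=\int x(1-x)\,\nu(dx)$ has a constant value $\kappa_0\in[0,\frac14]$ on $\cC$. If $\kappa_0=0$ then $\mu=\beta_0$, and if $\kappa_0=\frac14$ then $\mu=\beta_\infty$. So assume $0<\kappa_0<\frac14$. By Lemma~\ref{lem:exc},
\begin{equation}\label{eq:small}
|\cN_U(R)|\to0\quad\text{as }R\to\infty,\qquad\text{for every open }U\supset\cC .
\end{equation}
Put $M(\theta)=\int_\R e^{\theta y}\cL(y)\,dy$ and $\lambda=\sup\{\theta\ge0:M(\theta)<\infty\}$.

\smallskip
\emph{Step 1: $\lambda<\infty$.} Suppose that $\lambda=\infty$. By monotonicity of $\cL$, for each $\theta>0$ we have $e^{\theta y}\cL(y)\to0$ as $|y|\to\infty$. Let
\[
\Lambda(\theta)=\max_y\,[\theta y+\log\cL(y)],
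\]
and let $y(\theta)$ be a maximizer. The function $y(\theta)$ is non-decreasing. It tends to infinity, since $y(\theta)\ge\Lambda(\theta)/\theta$ and $\cL>0$.

Fix $\epsilon>0$ with $\frac14-9\epsilon^2>\kappa_0$, and put $\theta_k=\inf\{\theta\ge1:y(\theta)\ge(1+\epsilon)^k\}$. Since $\theta_k\to\infty$ and $\prod(1+k^{-2})<\infty$, we have $\theta_{k+1}\ge(1+k^{-2})\theta_k$ for infinitely many $k$. For such $k$, set
\[
\theta=\tfrac12(\theta_k+\theta_{k+1}),\qquad\delta=\tfrac13(\theta_{k+1}-\theta_k),\qquad y_0=y(\theta).
\]
Then $\delta\ge\theta/(6k^2)$, $y_0\ge(1+\epsilon)^k$ and $|y(\theta\pm\delta)-y_0|\le\epsilon y_0$. From $\Lambda(\theta\pm\delta)\le\Lambda(\theta)\pm\delta\,y(\theta\pm\delta)$ we obtain
\begin{equation}\label{eq:gap}
\theta y+\log\cL(y)\le\Lambda(\theta)-\tfrac12\delta|y-y_0|\qquad\text{if }|y-y_0|\ge2\epsilon y_0 .
\end{equation}

Let $r\in[2y_0-2,2y_0-1]$ and let $u$ be arbitrary. The term with $y\in(y_0-1,y_0]$ gives $D(u,r)\ge\cL(y_0)^2=e^{2\Lambda(\theta)-2\theta y_0}$. Use \eqref{eq:gap} for $\cL(y)$ and the definition of $\Lambda$ for $\cL(r-y)$. The fraction of $D(u,r)$ carried by the terms with $|y-y_0|\ge2\epsilon y_0$ is then at most
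\[
2(1+2/\delta)\,e^{2\theta-\delta\epsilon y_0}\le2(1+12k^2)\exp\Bigl(\theta\Bigl[2-\frac{\epsilon(1+\epsilon)^k}{6k^2}\Bigr]\Bigr),
\]
which tends to zero. The other terms have $|y/r-\frac12|\le2\epsilon$ for large $k$. Thus $\kappa(\nu_{u,r})\ge\frac14-9\epsilon^2$ on a whole unit square of pairs $(u,r)$. This contradicts \eqref{eq:small} for $U=\{\nu:\kappa(\nu)<\frac14-9\epsilon^2\}$.

\smallskip
\emph{Step 2: the exceptional set has small weight.} Let $0\le\theta\le\lambda$ with $M(\theta)<\infty$. Under $P_\theta$, let $Y_1,Y_2$ be independent with density $e^{\theta y}\cL(y)/M(\theta)$. Put $S=Y_1+Y_2$ and $\xi=\langle Y_1/S\rangle$, and let $\mathsf u$ be the fractional part of $-Y_1$. On $\{S\ge1\}$, the pair $(\mathsf u,S)$ has density $e^{\theta r}D(u,r)/M(\theta)^2$, and the conditional law of $\xi$ given this pair is $\nu_{\mathsf u,S}$.

Let $\rho\ge0$ be measurable, with $\rho(r)\le25\rho(r')$ whenever $1\le r'\le r\le r'+3$. For an integer $m\ge3$, Lemma~\ref{lem:basic}(ii) gives
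\[
E_\theta\bigl[\rho(S);\,m\le S<m+1,\ \nu_{\mathsf u,S}\notin U\bigr]
\le25C_0e^{3\lambda}|\cN_U(m)|\;E_\theta\bigl[\rho(S);\,m-2\le S<m-1\bigr].
\]
Sum over $m\ge R$, where $R\ge3$ is an integer, and use \eqref{eq:small}. For every open $U\supset\cC$ we obtain
\begin{equation}\label{eq:weight}
E_\theta\bigl[\rho(S);\,S\ge R,\ \nu_{\mathsf u,S}\notin U\bigr]\le\epsilon_R\,E_\theta[\rho(S)],
\end{equation}
where $\epsilon_R\to0$ and $\epsilon_R$ does not depend on $\theta$ or $\rho$.

\smallskip
\emph{Step 3: $M(\lambda)=\infty$.} Suppose not, and take $\theta=\lambda$. Let $U=\{\nu:\kappa(\nu)>\kappa_0/2\}$ and $b=\kappa_0/4$. Since $\kappa(\nu)\le b+\frac14\nu([b,1-b])$, every $\nu\in U$ has $\nu([b,1-b])\ge\kappa_0$. For $K>0$ and $0\le\eta\le1/R$, put
\[
\rho(y)=e^{\eta\min(y_+,K)},\qquad F(\eta)=E_\lambda[\rho(Y_1);\,Y_1\ge bR],\qquad G=E_\lambda[\rho(S);\,S\ge R].
\]
If $S\ge R$ and $\xi\in[b,1-b]$, then $Y_1,Y_2\ge bR$ and $\rho(S)\le\rho(Y_1)\rho(Y_2)$. Also $\rho\le e$ on $(-\infty,R]$. So \eqref{eq:weight} gives
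\[
G\le F(\eta)^2/\kappa_0+\epsilon_R(G+e).
\]
Since $P_\lambda(Y_2\ge0)\ge\frac12$, we also have $F(\eta)\le eP_\lambda(Y_1\ge bR)+2G$. When $\epsilon_R\le\frac12$, it follows that
\[
F(\eta)\le\gamma_R+4F(\eta)^2/\kappa_0,\qquad\gamma_R=eP_\lambda(Y_1\ge bR)+4e\,\epsilon_R .
\]
Fix $R$ with $\gamma_R<\kappa_0/16$. Then $F$ cannot take the value $\kappa_0/8$ on $[0,1/R]$. It is continuous and $F(0)\le\gamma_R$, so $F(1/R)<\kappa_0/8$ for every $K$. Letting $K\to\infty$ gives $M(\lambda+1/R)<\infty$, a contradiction.

\smallskip
\emph{Step 4: the beta law.} We now know that $0<\lambda<\infty$ and that $M(\theta)\to\infty$ as $\theta\uparrow\lambda$. In this limit, $Y_1\to\infty$ in probability and $E_\theta[(Y_1)_-^2]\to0$. Hence the mean $m(\theta)=M'(\theta)/M(\theta)$ tends to infinity.

On $\{S\ge1\}$ we have $S^2\xi(1-\xi)=(Y_1)_+(Y_2)_+$. Apply \eqref{eq:weight} with $\rho(r)=r^2$ and $U=\{\nu:|\kappa(\nu)-\kappa_0|<\epsilon\}$, where $\epsilon>0$ is now arbitrary. This gives
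\[
\bigl|E_\theta[(Y_1)_+(Y_2)_+]-\kappa_0E_\theta[S^2]\bigr|\le(\epsilon+\epsilon_R)E_\theta[S^2]+R^2+o(1).
\]
Here $E_\theta[(Y_1)_+(Y_2)_+]\sim m^2$ and $E_\theta[S^2]=4m^2+2m'\to\infty$. Since $\epsilon$ and $R$ are arbitrary, $m^2/(4m^2+2m')\to\kappa_0$. Equivalently,
\[
(1/m)'\to-1/a,\qquad\text{where }a=\frac{2\kappa_0}{1-4\kappa_0}.
\]
As $1/m\to0$, we get $m(\theta)\sim a/(\lambda-\theta)$. For each $z<1$, therefore,
\[
E_\theta\,e^{z(\lambda-\theta)Y_1}=\exp\int_\theta^{\theta+z(\lambda-\theta)}m(v)\,dv\longrightarrow(1-z)^{-a}.
\]
By the continuity theorem for moment generating functions, $(\lambda-\theta)(Y_1,Y_2)$ converges in law to a pair of independent gamma variables of shape $a$. So $\xi$ converges in law to $\beta_a$.

Finally, fix $(t,s)\in\Delta$. Apply \eqref{eq:weight} with $\rho=1$ and $U=\{\nu:|B_\nu g(t,s)-\zeta(t,s)|<\epsilon\}$ to get
\[
\bigl|E_\theta\,g(s+\xi(t-s))-\zeta(t,s)\bigr|\le\epsilon+2\|\zeta\|_\infty\bigl(\epsilon_R+P_\theta(S<R)\bigr).
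\]
Let $\theta\uparrow\lambda$, then $R\to\infty$, then $\epsilon\to0$. We obtain $B_{\beta_a}g=\zeta$ on $\Delta$, and hence on $\cT^2$ by symmetry and continuity.
\end{proof}

For $0<a<\infty$, the kernel $B_{\beta_a}g$ is a Dirichlet average in the sense of Carlson \cite{Car}. If $g\in C^2$, one integration by parts shows that it solves the Euler--Poisson--Darboux equation
\[
(t-s)\,\partial_t\partial_s\zeta=a\,(\partial_t\zeta-\partial_s\zeta).
\]
The same equation holds for $a=0$, while $a=\infty$ gives $\partial_t\zeta=\partial_s\zeta$. Thus, for smooth kernels, the rate $o(1/n)$ forces a partial differential equation. We next show that every beta average attains this rate.

\begin{theorem}\label{thm:conv}
For each $a\in[0,\infty]$ there is an admissible $\sigma\in C^\infty(\R)$ such that, whenever $g\in C^2(\cT)$ and $\zeta=B_{\beta_a}g$,
\[
\cE_n=\begin{cases}
\mathcal O(n^{-2}),&\frac12<a\le\infty,\\
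\mathcal O(n^{-1-2a}\log n),&0<a\le\frac12,\\
\mathcal O(n^{-21/20}\log n),&a=0.
\end{cases}
\]
Consequently, a continuous kernel with $C^2$ diagonal admits the rate $o(1/n)$ if and only if it is a beta average.
\end{theorem}

\begin{proof}
Extend $g$ to a compactly supported $C^2$ function on $\R$. Then $\zeta=B_{\beta_a}g$ is Lipschitz on $\R^2$, and $c_{j,n}=g(j/n)+\mathcal O(1/n)$. We use Lemma~\ref{lem:seq}. For $-2\le i\le k\le n+2$, put $N=k-i$ and
\[
D_N=\sum_{j\in\Z}\ell_j\ell_{N-j},\qquad G(j)=g\Bigl(\frac{i+j}n\Bigr)-\zeta\Bigl(\frac kn,\frac in\Bigr),\qquad
b_n=\max_{i,k}\frac1{D_N}\Bigl|\sum_{j\in\Z}\ell_j\ell_{N-j}G(j)\Bigr| .
\]
The pairs with $N=0$ contribute $\mathcal O(1/n)$ to $b_n$, so below we take $N\ge1$.

The indices $j\notin\{0,\dots,n-1\}$, which are missing from $z_n(i,k)$, have total weight at most $\ell_{(N-2)_+}(T_i+T_{n-k})$, where $T_m=\sum_{j\ge m}\ell_j$. Hence
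\[
\Bigl|z_n(i,k)-\zeta\Bigl(\frac kn,\frac in\Bigr)\Bigr|\le b_n+\frac Cn+C\,\frac{\ell_{(N-2)_+}}{D_N}\,(T_i+T_{n-k}).
\]
Since $\sum_{m\ge-2}T_m^2<\infty$, squaring and summing over $i,k$ gives
\begin{equation}\label{eq:direct}
\cE_n\le C\Bigl[b_n^2+\frac1{n^2}+\frac1{n^2}\sum_{N=2}^{n+4}\Bigl(\frac{\ell_{N-2}}{D_N}\Bigr)^2\Bigr].
\end{equation}

\emph{The case $a=\infty$.} Take $\ell_m=e^{-m^2}$. Then $\ell_j\ell_{N-j}=e^{-N^2/2}e^{-2(j-N/2)^2}$ and $|G(j)|\le C|j-N/2|/n$. So $b_n=\mathcal O(1/n)$, and the sum in \eqref{eq:direct} is bounded.

\emph{The case $0<a<\infty$.} Let $v_m=\Gamma(m+a)/(\Gamma(a)m!)$ for $m\ge0$, and $v_m=0$ for $m<0$. Put
\[
\ell_m=p^{|m|}v_{|m|}\quad(m\ne0),\qquad\ell_0=1-\sum_{m\ge1}p^{2m}v_m .
\]
For small $p>0$ this sequence satisfies the hypotheses of Lemma~\ref{lem:seq}. We can write $p^{-m}\ell_m=v_m+\eta_m$, where $\eta$ is supported on $m\le0$ and decays exponentially. The choice of $\ell_0$ makes $\sum\eta_m=0$. We have
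\begin{equation}\label{eq:split}
p^{-N}\sum_{j\in\Z}\ell_j\ell_{N-j}G(j)=\sum_{j=0}^Nv_jv_{N-j}G(j)+\sum_{j\le0}\eta_jv_{N-j}\bigl[G(j)+G(N-j)\bigr].
\end{equation}
Let $V_N=\Gamma(N+2a)/(\Gamma(2a)N!)\asymp N^{2a-1}$. The beta integral gives
\[
\frac{v_jv_{N-j}}{V_N}=\int\binom Njx^j(1-x)^{N-j}\,\beta_a(dx).
\]
Taylor expansion about the binomial mean bounds the first sum on the right of \eqref{eq:split} by $V_N\|g''\|_\infty N/(8n^2)$.

In the second sum we may subtract from $v_{N-j}[G(j)+G(N-j)]$ its value at $j=0$. The function $G$ has Lipschitz constant $\mathcal O(1/n)$, and $G(0),G(N)=\mathcal O(N/n)$. For $j\le0$ we have $v_{N-j}\le CN^{a-1}(1+|j|)^a$ and $|v_{N-j}-v_N|\le CN^{a-2}(1+|j|)^{a+1}$. So the second sum is $\mathcal O(N^{a-1}/n)$.

Since $p^{-N}D_N\ge\ell_0^2V_N$, we obtain $b_n=\mathcal O(1/n)$ and $\ell_{N-2}/D_N=\mathcal O(N^{-a})$. Now \eqref{eq:direct} gives the stated rates.

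\emph{The case $a=0$.} Here we add sparse peaks to the sequence, to make the last sum in \eqref{eq:direct} small. Let $\mathcal S=\{\lfloor h^{20/19}\rfloor:h\in\mathbb N\}$ and, for $m\ge0$,
\[
v_m=\max\Bigl(1,\ \max_{l\in\mathcal S}l^{1/4}2^{-|l-m|}\Bigr),\qquad\ell_{\pm m}=4^{-m}(m+1)^{-3}v_m .
\]
Then $1\le v_m\le C(m+1)^{1/4}$ and $\frac12\le v_{m+1}/v_m\le2$, so $c\le\ell_{m+1}/\ell_m\le\frac12$.

For $a=0$ we have $|G(j)+G(N-j)|\le C|j|/n$. Pair $j$ with $N-j$ and use $D_N\ge\ell_0\ell_N$. For $j<0$ we have $\ell_{N-j}\le\ell_N$. For $0\le j\le N/2$ we have $\ell_j\ell_{N-j}\le CN^{1/4}(j+1)^{-11/4}\ell_N$. Therefore $b_n=\mathcal O(n^{-3/4})$.

The largest $l\in\mathcal S$ with $l\le N$ satisfies $N-l=\mathcal O(N^{1/20})$. Hence
\[
D_N\ge\ell_l\ell_{N-l}\ge c\,4^{-N}N^{-3+1/4-3/20}=c\,4^{-N}N^{-3+1/10}.
\]
It follows that $\ell_{N-2}/D_N=\mathcal O(N^{-1/10})$ when $v_N=1$. This covers all but $\mathcal O(n^{19/20}\log n)$ values $N\le n+4$, and for those values the ratio is bounded. So \eqref{eq:direct} is $\mathcal O(n^{-21/20}\log n)$.

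The last assertion of the theorem follows by combining these rates with Theorem~\ref{thm:rigid}.
\end{proof}

It remains to show that the exponent in Theorem~\ref{thm:rigid} cannot be lowered.

\begin{theorem}\label{thm:sharp}
For every $\epsilon>0$ there are a symmetric $\mu\in\cP$ and an admissible $\sigma\in C^\infty(\R)$ with the following property. If $g\in C^\infty(\cT)$ is not a polynomial, then $\zeta=B_\mu g$ is not a beta average, and
\[
\sup_{t\in\cT}E|\cX_n(t)-X_t|^2=\mathcal O(n^{-1+\epsilon}).
\]
\end{theorem}

\begin{proof}
Choose an integer $q\ge4$ with $2/q<\epsilon$. Let $\mu$ have density proportional to
\[
f(x)=\bigl(x(1-x)\bigr)^{q+1}\bigl(x^2+(1-x)^2\bigr).
\]
This law differs from every $\beta_a$. Moments determine a law on $[0,1]$, so Lemma~\ref{lem:basic}(i) shows that $\zeta$ is not a beta average.

We apply Lemma~\ref{lem:transfer} to
\[
w_x=x^{q+1}+q\,x^{q+4-1/q}\,\mathbf 1_{\{x\text{ is a $q$th power}\}} .
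\]
Suppose that $N$ is not a sum of two positive $q$th powers, and put $K=N^{1/q}$. For $\varphi\in C^q[0,1]$,
\[
\sum_{x+y=N}w_xw_y\,\varphi(x/N)=\frac{N^{2q+5}}K\sum_{k\in\Z}F(k/K)+\mathcal O\bigl(N^{2q+3}\|\varphi\|_\infty\bigr),
\]
where
\[
F(y)=q\,y^{q(q+4)-1}(1-y^q)^{q+1}\bigl[\varphi(y^q)+\varphi(1-y^q)\bigr]\mathbf 1_{[0,1]}(y).
\]
The function $F$ lies in $C^q_c(\R)$ and $\int F=\int_0^1\varphi f$. By Poisson summation,
\[
\frac1K\sum_{k\in\Z}F(k/K)=\int_0^1\varphi f+\mathcal O\bigl(K^{-q}\|\varphi\|_{C^q}\bigr),\qquad K^{-q}=\frac1N .
\]
Taking $\varphi=1$ and $\varphi(x)=g(s+x(t-s))$ gives $Z_N\asymp N^{2q+5}$ and $\|B_{\pi_N}g-B_\mu g\|_\infty=\mathcal O(1/N)$. Moreover,
\[
\pi_N\bigl([0,N^{-1/2}]\bigr)\le\frac1{Z_N}\Bigl(\sum_{x\le\sqrt N}w_x\Bigr)\max_{y\le N}w_y
\le C\,\frac{N^{(q+4)/2}N^{q+4}}{N^{2q+5}}\le\frac CN .
\]
So $\varepsilon_N=\mathcal O(1/N)$ for these $N$. At most $(2n)^{2/q}$ integers $N\le2n$ are sums of two positive $q$th powers, and hence $\sum_{N\le2n}\varepsilon_N^2=\mathcal O(n^{2/q})$. Since $\zeta$ is Lipschitz, the right side of \eqref{eq:transfer} is $\mathcal O(n^{-1+2/q}\log n)$.
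\end{proof}

\section{Validation on explicit examples}\label{sec:ex}

All values in this section are computed exactly; no simulation is used. We begin with the example of \cite{SS}, in which $\zeta(t,s)=t^2s$ and $\sigma(x)=1/(1+e^{-x})$. Here
\[
\cL(x)=\frac{\sinh1}{2(\cosh x+\cosh1)}=\sinh(1)\,e^{-|x|}\bigl(1+\mathcal O(e^{-|x|})\bigr),
\]
and therefore
\[
\frac{e^r\cL(y)\cL(r-y)}{\sinh^21}=\mathbf 1_{[0,r]}(y)+\mathcal O\bigl(e^{-|y|}+e^{-|r-y|}\bigr).
\]
Thus $\nu_{u,r}$ tends to the uniform law $\beta_1$, uniformly in $u$. By Lemma~\ref{lem:basic}(iii), for every continuous kernel the logistic K-SNNO satisfies
\[
\zeta_n(t,s)\longrightarrow\frac1{t-s}\int_s^t\zeta(x,x)\,dx\qquad\text{in }L^2(\cT^2).
\]
For $\zeta=t^2s$ the limit is $\frac14(t^3+t^2s+ts^2+s^3)$, so
\[
\lim_{n\to\infty}\cE_n=\frac1{16}\iint_{\cT^2}(t^3-3t^2s+ts^2+s^3)^2\,ds\,dt=\frac{43}{6720}.
\]
No other activation repairs this. Since $\zeta_n$ is symmetric, every activation and every $n$ give
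\[
\cE_n\ge\frac14\iint_{\cT^2}(t^2s-ts^2)^2\,ds\,dt=\frac1{480}.
\]

Symmetry of the kernel is not enough either. For $\zeta=ts$ we have $g(x)=x^2$, and Jensen's inequality gives $B_\mu g(t,s)\ge\frac14(t+s)^2>ts$ for all symmetric $\mu$ and $t\ne s$. Table~\ref{tab} lists further cases. Its last three kernels have diagonal $e^x$, so $\mu$ is unique by Lemma~\ref{lem:basic}(i).

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|c|}
\hline
$\zeta(t,s)$ & $\mu$ & $\cE_n\to0$ possible & $\cE_n=o(1/n)$ possible\\
\hline
$t^2s$ & none & no & no\\
$ts$ & none & no & no\\
$\frac12\bigl(e^{(t+2s)/3}+e^{(2t+s)/3}\bigr)$ & $\frac12(\delta_{1/3}+\delta_{2/3})$ & yes & no\\
$(e^t-e^s)/(t-s)$ & $\beta_1$ & yes & yes\\
$e^{(t+s)/2}$ & $\beta_\infty$ & yes & yes\\
\hline
\end{tabular}
\caption{What a suitable choice of activation can achieve.}\label{tab}
\end{table}

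Both classifications can be seen in a single polynomial family. With $m=(t+s)/2$ and $d=(t-s)/2$, let
\[
\zeta(t,s)=m^4+6v_1m^2d^2+v_2d^4 .
\]
For symmetric $\mu$, the identity $\zeta=B_\mu g$ says that $v_1$ and $v_2$ are the first two moments of $(2x-1)^2$ under $\mu$. The process can therefore be approximated exactly on the region
\[
v_1^2\le v_2\le v_1 ,
\]
and it can be approximated with MSE $o(1/n)$ exactly on the curve
\[
v_2=\frac{3v_1^2}{1+2v_1},\qquad0\le v_1\le1 .
\]

\section{Conclusion}

A K-SNNO extends the diagonal of a kernel by an averaging rule that its activation selects. For continuous kernels, the approximable processes are exactly those given by a symmetric averaging rule, and every such rule is realized. An MSE of order $o(1/n)$ leaves only the beta averages, and the exponent $1$ is sharp. We have not decided whether the bound $\mathcal O(1/n)$ already forces a beta average. It would also be of interest to find the best rate for a prescribed law $\mu$ outside the beta family.

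\end{document}
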